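# Near-Optimal Distributionally Robust Reinforcement Learning without Smoothness: The Corner Dimension of the Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust Markov decision processes (RMDPs) with a generative model when the uncertainty set at each state is a ball of a general norm, smooth or not. We bound the sample complexity through the *corner dimension* $k$, the largest dimension of a normal cone of the ball at a feasible perturbation. Let $H$ be the effective horizon, $\sigma$ the radius, $B=\min\{H,1/\sigma\}$, and $\theta$ the largest total variation change that the ball permits. For every absolute norm, two batches containing
$$\widetilde O\Big(\frac{SH^2}{\varepsilon^2}\big(\min\{k,A\}B+k\theta B^2\big)\Big)+o(\varepsilon^{-2})$$
samples yield an $\varepsilon$-optimal policy. A bound linear in $k$ also holds for all other norms. We prove a lower bound that matches the leading term up to logarithms for every $L_p$ norm with $1<p\le\infty$, at radii up to order $1/\log S$. It covers $sa$-rectangular sets, $s$-rectangular sets, and the models in between in which equal groups of actions share a budget. These results extend, sharpen and correct the upper bounds of Clavier et al. [2024].

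## 1 Introduction

A policy trained in a simulator may be deployed under different dynamics. RMDPs [Iyengar, 2005, Nilim and El Ghaoui, 2005] account for this by optimizing the worst-case return over kernels near a nominal one. The adversary has a separate budget for each action in the $sa$-rectangular model, and one budget for all actions of a state in the $s$-rectangular model [Wiesemann et al., 2013].

For $sa$-rectangular total variation (TV) balls, Shi et al. [2023] established the minimax rate $SAH^2B/\varepsilon^2$. The work closest to ours, Clavier et al. [2024], states this rate for twice differentiable weighted $L_p$ norms under both forms of rectangularity. That analysis uses the separability of the norm and a bound on its Hessian. It does not cover interval uncertainty or overlapping budgets. We therefore ask:

*Which feature of a general norm ball controls the statistical cost of robust learning?*

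An $sa$-rectangular set is itself a norm ball in the space of all transitions out of a state. This ball has corners, where the constraints of $A$ actions meet, whereas a smooth $s$-rectangular ball has none. This suggests a second question:

*Are the two rectangular models instances of one sample complexity bound?*

| Result type | Reference | Norm | $sa$-rectangular | $s$-rectangular |
|---|---|---|---|---|
| Upper and lower | Shi et al. [2023] | TV | $AB$ | × |
| Upper, as stated | Clavier et al. [2024] | smooth $L_p$ | $AB$ | $AB$ |
| Lower | Clavier et al. [2024] | $L_p$ | $AB$ | $AB$ ($p=\infty$ only) |
| Upper | **This paper** | every absolute norm | $\min\{k,A\}B+k\theta B^2$ | same formula |
| Upper and lower | **This paper** | $L_p$, $1<p<\infty$ | $A(B+\theta B^2)$ | $B+\theta B^2$ |
| Upper and lower | **This paper** | $L_\infty$ | $A(B+\min\{S,1/\sigma\}\theta B^2)$ | same formula |

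Table 1: The coefficient of $SH^2/\varepsilon^2$ in the total sample size, for small $\varepsilon$ and up to logarithms.

**Main contributions.**

• For the first question, Theorem 1 gives an upper bound for every norm, with no smoothness, separability or symmetry assumption. Apart from the factor $S$, the only dimension in its leading term is $k$, which can range from $1$ to order $SA$.

• For the second question, Theorem 2 shows that this one bound is sharp for $s$-rectangular $L_p$ balls ($k=1$), for $g$ groups of actions ($k=g$), for $sa$-rectangular balls ($k=A$), and for $L_\infty$ balls ($k\asymp A\min\{S,1/\sigma\}$).

• On the technical side, we show that a coarse model confines all relevant dual variables to a neighborhood of one $k$-dimensional subspace per state. Sampling actions by the Lewis weights of that subspace then controls all these variables at a cost linear in $k$. No leave-one-out construction is needed.

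## 2 Problem Formulation: Robust Markov Decision Processes

**Standard MDPs.** There are $S\ge2$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The transitions out of one state form an element of $\mathcal X=\Delta(\mathcal S)^A\subset\mathbb R^{A\times S}$, with rows indexed by actions. Policies are stationary and may be randomized. We write $V^{\pi,R}$ for the value of $\pi$ under the kernel $R$, and $\mathrm{sp}(V)=\max V-\min V$.

**Distributionally robust MDPs.** Fix a norm on $\mathbb R^{A\times S}$ with dual $\|\cdot\|_*$, scaled so that $\max_{R\in\mathcal X}\|R\|=1$. Fix a radius $\sigma\in(0,2]$; larger radii give nothing new. For a kernel $c=(c_s)_s$, define
$$\mathcal U(c_s)=\{R\in\mathcal X:\|R-c_s\|\le\sigma\},\qquad V_c^\pi=\inf_{R\in\prod_s\mathcal U(c_s)}V^{\pi,R},\qquad V_c^\star=\max_\pi V_c^\pi .$$
The nominal kernel $P$ is unknown. A policy is $\varepsilon$-optimal if $V_P^\pi\ge V_P^\star-\varepsilon$ at every state.

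Let $\mathcal Z=\{z\in\mathcal X-\mathcal X:\|z\|\le\sigma\}$ be the set of feasible perturbations, and put
$$B=\frac1{\max\{1-\gamma,\sigma\}},\qquad \theta=\max_{z\in\mathcal Z}\max_a\tfrac12\|z_a\|_1 .$$
Since $\frac\sigma2(\mathcal X-\mathcal X)\subset\mathcal Z$, we have $\sigma/2\le\theta\le1$.

**Definition 1** (Absolute norms and grouped $L_p$ norms). *A norm is absolute if it depends only on the absolute values of the entries. Given a partition of the actions into $g$ groups $I$ of size $A/g$, the grouped $L_p$ norm is*
$$\|z\|=\max_I\Big(\frac1{|I|}\sum_{a\in I}\|z_a\|_p^p\Big)^{1/p}.$$
*For $p=\infty$ it is the largest absolute entry, and we set $g=A$. Weighted versions attach a positive weight to each entry. We write $q$ for the conjugate exponent of $p$.*

The cases $g=A$ and $g=1$ are the $sa$- and $s$-rectangular sets of Clavier et al. [2024], with the same scaling of $\sigma$ in the unweighted case.

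**Definition 2** (Corner dimension). *For $z\in\mathcal Z$ and $\tau\ge0$, let*
$$\mathcal N_\tau(z)=\{u:\ \|u\|_*\le1,\ \ \|u\|_*-\langle u,z\rangle/\sigma\le\tau\}.$$
*The corner dimension is $k^\star=\max_{z\in\mathcal Z}\dim\operatorname{span}\mathcal N_0(z)$. Let $\beta_k(\tau)$ be the least $\beta$ such that, for each $z\in\mathcal Z$, the set $\mathcal N_\tau(z)$ lies within dual distance $\beta$ of some subspace of dimension at most $k$.*

The set $\mathcal N_0(z)$ is the normal cone of the ball at $z$, truncated to the dual unit ball. The function $\beta_k$ affects only the lower-order term of our bound.

**Lemma 1.**

*(a) For every norm and every $k\ge k^\star$, we have $\beta_k(\tau)\to0$ as $\tau\to0$.*

*(b) If the norm is a maximum of $M$ seminorms, each differentiable wherever it is nonzero, then $k^\star\le M$.*

*(c) For a grouped, possibly weighted, $L_p$ norm with $1<p<\infty$, we have $\beta_g(\tau)\le C_p\tau^{1/\kappa}$, where $\kappa=\max\{q,2\}$.*

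*(d) For $L_\infty$ and $k=A\min\{S,\lfloor4/\sigma\rfloor\}$, we have $\beta_k(\tau)\le2\tau$.*

## 3 Robust Planning with Two Batches of Samples

**Generative model-based sampling.** A query at $(s,a)$ returns an independent draw from $P_{s,a}$. Given an accuracy $\varepsilon$, a confidence $\delta$, and parameters $k$ and $\tau$, put $C_0=10^5$, $L=\log(8S^2A^2/\delta)$ and
$$m=\Big\lceil\frac{C_0SLH^2}{\sigma^2\tau^2}\Big\rceil,\qquad N_1=m+\frac{C_0LH^2(B+\theta B^2)}{\varepsilon^2},\qquad N_2=m+\frac{C_0LH^2\theta B^2}{\varepsilon^2}.$$

**The algorithm.**

1. Draw $m$ samples per pair and form the empirical kernel $\bar P$. Compute $\bar V=V^\star_{\bar P}$. For each $s$, find $\bar Q_s\in\mathcal U(\bar P_s)$ with $\max_a\{r(s,a)+\gamma\bar Q_{s,a}\bar V\}=\bar V(s)$.
2. Choose a subspace $E_s$ of dimension at most $k$ such that $\mathcal N_\tau(\bar P_s-\bar Q_s)$ lies within dual distance $\varepsilon/(\theta B\tau)$ of it. Let $F$ be the space of matrices whose rows are multiples of $\bar V$. Set $(E_s^1,E_s^2)=(E_s,\{0\})$ if $k\le A$, and $(E_s^1,E_s^2)=(F,E_s+F)$ otherwise.
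3. Let $(\lambda^i_{s,a})_a$ be the weights that Lemma 4 assigns to $E_s^i$. They sum to at most $\dim E_s^i$. Draw $n_{s,a}=\lceil\max\{m,N_1\lambda^1_{s,a},N_2\lambda^2_{s,a}\}\rceil$ new samples at $(s,a)$, and form their empirical kernel $\widehat P$.
4. Use any planner to find $\widehat\pi$ with $V_{\widehat P}^{\widehat\pi}\ge V_{\widehat P}^\star-\varepsilon_{\sf opt}$.

If the norm is not absolute, use $(E_s^1,E_s^2)=(\{0\},E_s)$ and replace $\theta$ by $(\theta/\sigma)^2$ in $N_2$.

## 4 Theoretical guarantees

### 4.1 Uncertainty sets with general norms

**Theorem 1** (Upper bound). *Consider an absolute norm, an integer $k\ge1$, $\delta\in(0,1)$ and $\varepsilon\in(0,H]$. Let $\tau\in(0,1]$ satisfy*
$$\theta B\,\tau\,\beta_k(\tau)\le\varepsilon,\tag{1}$$
*and let $\varepsilon_{\sf opt}\le\theta B\tau/2$. With probability at least $1-\delta$, the policy $\widehat\pi$ is $(\varepsilon+\varepsilon_{\sf opt})$-optimal. For a universal constant $C$, the number of samples is at most*
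$$CL\left[\frac{SH^2}{\varepsilon^2}\big(\min\{k,A\}B+k\theta B^2\big)+\frac{S^2(A+k)H^2}{\sigma^2\tau^2}\right].\tag{2}$$
*For an arbitrary norm, the same holds with $k(\theta B/\sigma)^2$ in place of $\min\{k,A\}B+k\theta B^2$.*

• **The second term is of lower order.** Let $k\ge k^\star$. By Lemma 1(a), for any fixed $M$ the choice $\tau=M\varepsilon$ satisfies (1) once $\varepsilon$ is small. The second term of (2) can therefore be made $o(\varepsilon^{-2})$ for every norm. By Lemma 1(c) and (d), it scales as $\varepsilon^{-2\kappa/(\kappa+1)}$ for grouped $L_p$ norms and as $\varepsilon^{-1}$ for $L_\infty$.

• **The cost is linear in the number of smooth constraints.** Lemma 1(b) allows $k=M$ for an intersection of $M$ smooth budgets, however they overlap and however many actions they involve.

• **Uniform sampling is a special case.** For grouped, possibly weighted, $L_p$ norms with $1<p<\infty$, the subspace in the proof of Lemma 1(c) is contained in one spanned by a single vector in each row. The weights of this larger subspace belong to $\{0,1\}$. Taking $\lceil N_1\rceil$ samples per pair then meets the requirements of Lemma 4 whatever the first batch is, so that batch need not be drawn. Thus the uniform plug-in estimator of Clavier et al. [2024] satisfies (2) with $k=A$ whenever $C_p\theta B\tau^{1+1/\kappa}\le\varepsilon$.

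### 4.2 Uncertainty sets with $L_p$ norms

For an unweighted grouped $L_p$ norm, put
$$\bar\theta=\min\{1,\sigma(A/g)^{1/p}S^{1/q}\},\qquad k=\begin{cases}g,&p<\infty,\\ A\min\{S,\lfloor4/\sigma\rfloor\},&p=\infty.\end{cases}\tag{3}$$
Hölder's inequality gives $\theta\le\bar\theta$.

**Theorem 2** (Lower bound). *There is a universal $c>0$ with the following property. Consider a grouped $L_p$ norm with $1<p\le\infty$. Let $S\ge8$, $A\ge2$, $\gamma\ge1/2$, $\sigma\le1/(12\log_2S)$ and $\varepsilon\le c\sigma B/\log^2S$. Suppose that a learner makes at most $n$ queries, possibly adaptively, and returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance. Then, with $k$ and $\bar\theta$ as in (3),*
$$n\ge\frac{c}{\log^4S}\cdot\frac{SH^2}{\varepsilon^2}\big(\min\{k,A\}B+k\bar\theta B^2\big).$$

• **Near minimax optimality.** The two theorems give the last two rows of Table 1, and the coefficient $g(B+\theta B^2)$ for $g$ groups. For fixed $p$, they match once $\varepsilon$ is below an inverse polynomial in $S$, $A$, $H$ and $1/\sigma$. In that range two batches are as good as full adaptivity, up to logarithms.

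• **Comparisons with prior work.** For smooth $s$-rectangular balls, our leading term is $(1+\theta B)/A$ times the worst-case bound stated by Clavier et al. [2024]. It is smaller whenever $A\gg1+\theta B$. Within the stated range, the planning error also enters as $\varepsilon_{\sf opt}$ instead of $8H\varepsilon_{\sf opt}$.

The factor $1+\theta B$ cannot be dropped. Take $p=2$, $A=2$, $\sigma=1/H$, $S=\lceil H^2\rceil$ and $\varepsilon=H^{-4}$. For large $H$, Theorem 2 requires $\widetilde\Omega(SH^4/\varepsilon^2)$ samples under either rectangularity. Theorems 1 and 3 of that paper give $\widetilde O(SH^3/\varepsilon^2)$, so they do not hold as stated. Their variance comparison, inequality (69) in the submitted version, bounds the $L_1$ size of a perturbation by $\sigma$ for these norms. That size can be of order $\min\{1,\sigma S^{1/q}\}$.

## 5 Conclusion

The dimension of the normal cones of a norm ball bounds the leading cost of robust learning. The resulting rate is sharp for $L_p$ balls with $1<p\le\infty$, across the grouped rectangular models. The optimal lower-order term remains open, as does a characterization that is sharp for each individual norm.

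## 6 Other related works

**Finite-sample guarantees for RMDPs.** Yang et al. [2022] gave the first $s$-rectangular bounds, and Clavier et al. [2023] studied $L_p$ balls. Li et al. [2025] obtained bounds linear in $SA$ for $s$-rectangular divergence balls. Lu et al. [2026] treat both rectangular models under the average-reward criterion. For $sa$-rectangular TV balls under that criterion, Yang et al. [2026] found a minimax rate of the form "span plus radius times squared span". Our factor $B+\theta B^2$ has the same shape.

**Sources of the techniques.** Lemma 2 follows Shi et al. [2023]. Lemma 3 extends the clipped dual variables of Iyengar [2005] and Clavier et al. [2024]. Lemma 5 is a one-sided version of the total variance argument of Azar et al. [2013].

The weights in Lemma 4 are block Lewis weights [Lewis, 1978, Manoj and Ovsiankin, 2025], constructed by a determinant argument as in Kiefer and Wolfowitz [1960]. In dimension one they give the allocation of Neyman [1934]. Grill et al. [2019] used a coarse estimate to decide which actions to sample for a smooth regularized Bellman operator. Our $L_\infty$ lower bound uses the moment-matching priors of Lepski et al. [1999] and Cai and Low [2011].

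## 7 Discussion on the hypotheses of Theorems 1 and 2

- *Is Theorem 1 sharp for every norm?* No. The $sa$-rectangular TV ball has corner dimension of order $SA$, and the bound of Shi et al. [2023] is better there. We claim sharpness only in the setting of Theorem 2.
- *Is the lower-order term optimal?* We do not claim so. For $2\le p<\infty$ it scales as $\varepsilon^{-4/3}$, whereas Clavier et al. [2024] state a term of order $\varepsilon^{-1}$.
- *Is the algorithm computationally efficient?* Our results count samples only. For grouped $L_p$ norms the subspaces $E_s$ are explicit, but for a general norm they may be hard to compute.

## 8 Preliminaries

### 8.1 Basic facts

For compact convex $s$-rectangular sets, an optimal stationary policy exists, and
$$V_c^\pi(s)=\min_{R\in\mathcal U(c_s)}\sum_a\pi(a|s)\big(r(s,a)+\gamma R_aV_c^\pi\big)$$
[Wiesemann et al., 2013]. The optimal value satisfies the same equation with a maximum over $\pi(\cdot|s)$. The minimax theorem then supplies the matrix $\bar Q_s$ in step 1 of the algorithm.

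A matrix $z$ with zero row sums equals $\frac12\max_a\|z_a\|_1\,(R-R')$ for some $R,R'\in\mathcal X$. Also, $\sum_a\mathrm{sp}(w_a)=\max_{R,R'\in\mathcal X}\langle w,R-R'\rangle$. Hence, for such $z$ and for every $w$,
$$\|z\|\le\max_a\|z_a\|_1,\qquad \sum_a\mathrm{sp}(w_a)\le2\|w\|_*.\tag{4}$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $\sqrt{2vL}+2bL/3$ in absolute value with probability at most $2e^{-L}$.

### 8.2 Proof of Lemma 1

(a) Suppose not. By compactness there are $\beta>0$, $\tau_n\to0$, $z_n\to z$ in $\mathcal Z$, and $u_n\in\mathcal N_{\tau_n}(z_n)$ at distance at least $\beta$ from $\operatorname{span}\mathcal N_0(z)$. Every limit point of $(u_n)$ lies in $\mathcal N_0(z)$, a contradiction.

(b) The normal cone is $\{0\}$ inside the ball. On the boundary it is generated by the gradients of the active seminorms.

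(c) The dual norm is the sum of the dual norms of the groups. Each of these is a weighted $L_q$ norm. By uniform convexity [Hanner, 1956], its unit vectors satisfy
$$\|u-v\|_*\le C_p\big(1-\|(u+v)/2\|_*\big)^{1/\kappa}.$$
Put $x=z/\sigma$. For each group choose a unit dual vector $v_I$, supported on $I$, with $\langle v_I,x_I\rangle=\|x_I\|$.

Given $u\in\mathcal N_\tau(z)$, let $t_I=\|u_I\|_*$ and $\tau_I=t_I-\langle u_I,x_I\rangle\ge0$. Then $\sum_It_I\le1$ and $\sum_I\tau_I\le\tau$. If $t_I>0$, both $u_I/t_I$ and $v_I$ have inner product at least $1-\tau_I/t_I$ with $x_I$, so their midpoint has dual norm at least this large. Therefore
$$\|u_I-t_Iv_I\|_*\le C_p\,t_I^{1-1/\kappa}\tau_I^{1/\kappa}.$$
By Hölder's inequality, $u$ is within $C_p\tau^{1/\kappa}$ of the span of the $v_I$.

(d) Every $u\in\mathcal N_\tau(z)$ satisfies $\sum_i|u_i|(1-|z_i|/\sigma)\le\tau$. So the coordinates with $|z_i|\le\sigma/2$ carry $L_1$ mass at most $2\tau$. Since $\|z_a\|_1\le2$, each row has at most $\min\{S,\lfloor4/\sigma\rfloor\}$ other coordinates. Take the span of those coordinates. ∎

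## 9 Proof of the upper bound: Theorem 1

### 9.1 Technical lemmas

At a fixed state, write $\pi_a=\pi(a|s)$, and let $\pi\otimes V$ be the matrix with rows $\pi_aV$.

**Lemma 2** (Span). *For every kernel $c$ and policy $\pi$, we have $\mathrm{sp}(V_c^\pi)\le2B$.*

**Lemma 3** (Dual variables). *Let $V=V_c^\pi$ and fix $s$. There are $Q\in\mathcal U(c_s)$ and $y\in\mathbb R^{A\times S}$ such that:*

*(i) $\sum_a\pi_a(r(s,a)+\gamma R_aV)\ge V(s)+\langle y,R-Q\rangle$ for all $R\in\mathcal X$;*

*(ii) $\langle y,c_s-Q\rangle=\sigma\|y\|_*\le2\theta B$;*

*(iii) if the norm is absolute, then $y_a=\gamma\pi_aV-\mu_a$ up to an additive constant, where $0\le\mu_a\le2B\pi_a$ and $\mu_a$ vanishes on the support of $Q_a$.*

For any other kernel $c'$, parts (i) and (ii) imply
$$\sum_a\pi_a\big(r(s,a)+\gamma R_aV\big)\ge V(s)+\langle y,c'_s-c_s\rangle\qquad\text{for all }R\in\mathcal U(c'_s).\tag{5}$$

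The first batch defines the following seminorms at state $s$:
$$\varsigma_a(v)^2=\min_{t\in\mathbb R}\sum_{s'}\Big(\bar P_{s,a}(s')+\frac Lm\Big)(v(s')-t)^2,\qquad \Sigma(u)=\sum_a\varsigma_a(u_a).$$

**Lemma 4** (Sampling a subspace). *Condition on a first batch with $P_s\le4(\bar P_s+L/m)$ entrywise. For every subspace $E$ there are weights $\lambda_a\ge0$, computed from $E$ and the seminorms $\varsigma_a$, with $\sum_a\lambda_a\le\dim E$ and the following property. If $n_{s,a}\ge\max\{m,N\lambda_a\}$ for all $a$, then with probability at least $1-2A\dim(E)e^{-L}$,*
$$|\langle e,\widehat P_s-P_s\rangle|\le4\sqrt{L/N}\;\Sigma(e)\qquad\text{for all }e\in E.$$

**Lemma 5** (Error propagation). *Let $V\ge0$ satisfy $\mathrm{sp}(V)\le2B$. For a policy $\pi$ and kernel $R$, let $r^\pi$ and $R^\pi$ be the induced reward and transition matrix, and put $v(s)=\mathrm{Var}_{R^\pi(s,\cdot)}(V)$. Suppose that*
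$$r^\pi+\gamma R^\pi V\ge V-\alpha v-\alpha',\qquad 0\le\alpha\le\frac1{8B},\quad 0\le\alpha'\le1 .$$
*Then $V^{\pi,R}\ge V-H(24B\alpha+\alpha')$.*

### 9.2 Proof of Theorem 1

Condition (1) guarantees that the subspaces $E_s$ exist. Each state receives at most $A(2m+1)+\min\{k,A\}N_1+2kN_2$ queries, which gives (2). It remains to prove accuracy. Put
$$\iota=C_0^{-1/2},\qquad \zeta=3\sqrt{SL/m}\le3\iota\sigma\tau/H.$$

**First step: the good event.** Apply Bernstein's inequality to each entry of $\bar P$ and, conditionally on the first batch, to each entry of $\widehat P$. Each entry then differs from its mean $x$ by at most $\sqrt{2xL/m}+2L/(3m)$. This gives the hypothesis of Lemma 4. Summing over a row gives
$$\|\bar P_{s,a}-P_{s,a}\|_1\le\zeta,\qquad\|\widehat P_{s,a}-P_{s,a}\|_1\le\zeta.\tag{6}$$
Include also the conclusion of Lemma 4 for every $(E_s^i,N_i)$. The total failure probability is at most $(4S^2A+4S^2A^2)e^{-L}\le\delta$. The rest of the argument is deterministic on this event.

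**Second step: locating the dual variables.** Let $c,c'\in\{P,\bar P,\widehat P\}$. By (4), (6) and Lemma 3(ii), every dual variable satisfies
$$|\langle y,c'_s-c_s\rangle|\le4\theta B\zeta/\sigma\le12\iota\theta B\tau/H.\tag{7}$$
Inserting (7) in (5) gives $\|V_c^\pi-V_{c'}^\pi\|_\infty\le12\iota\theta B\tau$ for every $\pi$. The optimal values obey the same bound.

From now on, let $(c,c',\pi)$ be either $(P,\widehat P,\pi^\star)$ or $(\widehat P,P,\widehat\pi)$, where $\pi^\star$ is optimal for $P$. Put $V=V_c^\pi$. In both cases,
$$\|V-\bar V\|_\infty\le(12\iota+\tfrac12)\theta B\tau.\tag{8}$$

Fix $s$ and take $(Q,y)$ from Lemma 3. Part (i) with $R=\bar Q_s$, together with the definition of $\bar Q_s$, gives $\langle y,\bar Q_s-Q\rangle\le2\|V-\bar V\|_\infty$. Hence
$$\sigma\|y\|_*-\langle y,\bar P_s-\bar Q_s\rangle=\langle y,c_s-\bar P_s\rangle+\langle y,\bar Q_s-Q\rangle\le(36\iota+1)\theta B\tau\le2\theta B\tau.$$
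Thus $\sigma y/(2\theta B)\in\mathcal N_\tau(\bar P_s-\bar Q_s)$. By the choice of $E_s$, we may write
$$y=e+w,\qquad e\in E_s,\qquad \|w\|_*\le\frac{2\varepsilon}{\sigma\tau},\qquad\text{so that}\quad \zeta\|w\|_*\le\frac{6\iota\varepsilon}H.\tag{9}$$

**Third step: bounding the variances.** Fix any kernel $R\in\prod_s\mathcal U(c'_s)$, and let $v$ be as in Lemma 5. By (6), both $Q_a$ and $R_{s,a}$ are within TV distance $\theta+\zeta$ of $\bar P_{s,a}$. Moreover, $\zeta+SL/m\le2\zeta\le\theta$.

Choosing $t=R_{s,a}V$ in the definition of $\varsigma_a$ and using Lemma 2 gives
$$\varsigma_a(V)^2\le\mathrm{Var}_{R_{s,a}}(V)+8\theta B^2.$$
Choosing $t=0$ and using Lemma 3(iii) gives $\varsigma_a(\mu_a)^2\le8\theta B^2\pi_a^2$. Since $\sum_a\pi_a\mathrm{Var}_{R_{s,a}}(V)\le v(s)$, Jensen's inequality yields
$$\Sigma(\gamma\pi\otimes V)\le\sqrt{v(s)}+3\sqrt\theta B,\qquad\Sigma(y-\gamma\pi\otimes V)\le3\sqrt\theta B.$$
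The weights defining $\varsigma_a$ sum to at most $2$, so $\varsigma_a\le\mathrm{sp}/\sqrt2$. By (4) and (8),
$$\Sigma(u)\le\sqrt2\,\|u\|_*\ \text{ for all }u,\qquad \Sigma\big(\gamma\pi\otimes(V-\bar V)\big)\le2\sqrt\theta B.$$

If $k\le A$, put $e^1=e$ and $e^2=0$. Otherwise put $e^1=\gamma\pi\otimes\bar V$ and
$$e^2=e-e^1=(y-\gamma\pi\otimes V)+\gamma\pi\otimes(V-\bar V)-w.$$
In both cases $e^i\in E_s^i$, and
$$\Sigma(e^1)\le\sqrt{v(s)}+6\sqrt\theta B+2\|w\|_*,\qquad\Sigma(e^2)\le6\sqrt\theta B+2\|w\|_* .$$

Apply Lemma 4 to $e^1$ and $e^2$. By (4) and (6), the contribution of $w$ is at most $\zeta\|w\|_*$. Using $\sqrt{L/N_i}\le\zeta/3$, the definitions of $N_1$ and $N_2$, and (9), we obtain
$$|\langle y,\widehat P_s-P_s\rangle|\le7\zeta\|w\|_*+\frac{\iota\varepsilon}H\Big(48+4\sqrt{v(s)/B}\Big)\le\frac{\iota\varepsilon}H\Big(92+\frac{2v(s)}B\Big).\tag{10}$$

For a norm that is not absolute, take $e^1=0$ and $e^2=e$. Lemma 3(ii) gives $\Sigma(e)\le3\theta B/\sigma+2\|w\|_*$, so (10) holds with the modified $N_2$. In this case each state receives at most $A(2m+1)+kN_2$ queries.

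**Fourth step: summing the errors.** By (5) and (10), Lemma 5 applies with $\alpha=2\iota\varepsilon/(HB)$ and $\alpha'=92\iota\varepsilon/H$. It gives $V^{\pi,R}\ge V-140\iota\varepsilon\ge V-\varepsilon/2$. Taking the infimum over $R$ yields $V_{c'}^\pi\ge V_c^\pi-\varepsilon/2$. Combining the two choices of $(c,c',\pi)$,
$$V_P^{\widehat\pi}\ge V_{\widehat P}^{\widehat\pi}-\frac\varepsilon2\ge V_{\widehat P}^{\pi^\star}-\varepsilon_{\sf opt}-\frac\varepsilon2\ge V_P^\star-\varepsilon_{\sf opt}-\varepsilon .\qquad∎$$

### 9.3 Proof of the auxiliary lemmas

**Proof of Lemma 2.** Let $V=V_c^\pi$. At a state maximizing $V$, the adversary may mix every row, with weight $\sigma/2$, with a point mass at a minimizer of $V$. Thus
$$\max V\le1+\gamma\max V-\gamma(\sigma/2)\,\mathrm{sp}(V).$$
Since $V\ge0$, we get $\mathrm{sp}(V)\le(1-\gamma+\gamma\sigma/2)^{-1}\le2B$. ∎

**Proof of Lemma 3.** Let $Q$ minimize $\langle\gamma\pi\otimes V,\cdot\rangle$ over $\mathcal U(c_s)$, and put $z=c_s-Q$. The interior of the ball meets $\mathcal X$, so the normal cone of their intersection is the sum of their normal cones [Rockafellar, 1970, Corollary 23.8.1]. Hence there is $y$ with
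$$\langle y,z\rangle=\sigma\|y\|_*,\qquad\langle\gamma\pi\otimes V-y,R-Q\rangle\ge0\quad\text{for all }R\in\mathcal X.$$
The second relation is (i). Taking $R=c_s$ gives $\langle y,z\rangle\le\theta\,\mathrm{sp}(V)$, which proves (ii).

For (iii), note that the second relation is equivalent to $y_a=\gamma\pi_aV-\omega_a\mathbf 1-\mu_a$, with $\omega_a\in\mathbb R$ and with $\mu_a\ge0$ vanishing on the support of $Q_a$. For an absolute norm, $y_iz_i\ge0$ in every coordinate. Otherwise, flipping the sign of $z_i$ would contradict $\langle y,z\rangle=\sigma\|y\|_*$. Note also that $z_a\ge0$ off the support of $Q_a$.

Put $f_a=\gamma\pi_a\min V-\omega_a$, so that $y_a\ge f_a$ on the support. Modify each row as follows.

- If $f_a\le0$, replace $y_a$ by $\max\{y_a,f_a\}$. A changed coordinate lies off the support and had $y_i<0$, so $z_i=0$ there.
- If $f_a>0$, then $z_a\ge0$ everywhere, and hence $z_a=0$. Replace $y_a$ by $(y_a-f_a)_+$.

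These changes preserve $\langle y,z\rangle$ and increase no $|y_i|$. The dual norm is absolute and hence monotone, so $\langle y,z\rangle=\sigma\|y\|_*$ still holds. The representation of $y_a$ also persists, with $\mu_a$ replaced by $\min\{\mu_a,\gamma\pi_a(V-\min V)\}\le2B\pi_a$. ∎

**Proof of Lemma 4.** Both sides of the claim are unchanged by adding a matrix with constant rows. We may therefore pass to the quotient of $E$ by such matrices. Parametrize it linearly as $e(x)$ with $x\in\mathbb R^j$. If $j=0$, take all weights to be zero.

Write $\varsigma_a(e(x)_a)^2=x^\top M_ax$. Then $\sum_aM_a$ is positive definite. Give weight zero to the actions with $M_a=0$ and omit them below. Minimize $\log\det M$, where $M=\sum_aM_a/\lambda_a$, over positive weights summing to $j$. The objective diverges at the boundary, so a minimizer exists.

At the minimizer, $\mathrm{tr}(M^{-1}M_a)/\lambda_a^2$ does not depend on $a$. Multiplying by $\lambda_a$ and summing shows that the common value is $1$:
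$$\mathrm{tr}(M^{-1}M_a)=\lambda_a^2.\tag{11}$$

Define $Z\in\mathbb R^j$ by $x^\top Z=\langle e(x),\widehat P_s-P_s\rangle$, and fix $x$. By the hypothesis on the first batch, the variance of $x^\top Z$ is at most
$$4\sum_a\frac{x^\top M_ax}{n_{s,a}}\le\frac{4x^\top Mx}N.$$
We also have $\mathrm{sp}\le\sqrt{2m/L}\,\varsigma_a$ and $n_{s,a}\ge\max\{m,N\lambda_a\}$. So each sample contributes a centered term of size at most $\sqrt{2x^\top Mx/(LN)}$. Bernstein's inequality gives, with probability at least $1-2e^{-L}$,
$$|x^\top Z|\le4\sqrt{L\,x^\top Mx/N}.$$

Apply this to the $j$ columns of $M^{-1}M_a^{1/2}$, for every $a$. Summing the squares and using (11) gives $\|M_a^{1/2}M^{-1}Z\|_2\le4\lambda_a\sqrt{L/N}$. On this event, for every $x$,
$$|x^\top Z|=\Big|\sum_a\frac{x^\top M_aM^{-1}Z}{\lambda_a}\Big|\le4\sqrt{L/N}\sum_a\|M_a^{1/2}x\|_2=4\sqrt{L/N}\;\Sigma(e(x)).\qquad∎$$

**Proof of Lemma 5.** Put $X=V-\min V$, so that $0\le X\le2B$. Products and squares of vectors are entrywise. The hypothesis gives $X-R^\pi X\le2+\alpha v$. Therefore
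$$X^2-(R^\pi X)^2\le2X(X-R^\pi X)\le8B+v/2.$$
Since $v=R^\pi X^2-(R^\pi X)^2$, it follows that $v\le2(R^\pi X^2-X^2)+16B$.

Let $K=(I-\gamma R^\pi)^{-1}$. Then $K(R^\pi X^2-X^2)=(1-\gamma)KR^\pi X^2-X^2\le4B^2$. Hence $Kv\le8B^2+16BH\le24BH$. Finally, $V-V^{\pi,R}\le K(\alpha v+\alpha'\mathbf 1)$. ∎

## 10 Proof of Theorem 2

In this section, $c$ and $C$ denote positive universal constants. Each group of actions has an $L_p$ budget $\rho=\sigma(A/g)^{1/p}$. We write $U_T$ for the uniform distribution on a set $T$. For a feasible perturbation $z$, the average of $\|z_a\|_p$ over all actions is at most $\sigma$. Its average over any $\lfloor A/2\rfloor$ or more actions is thus at most $3\sigma$.

### 10.1 Construction of the hard problem instances

An *arm* is a set of $J$ actions in one group that share a nominal row $X$. Given a set $G$ of states, let $\psi(X)$ be the smallest average probability of $G$ that the adversary can produce on these actions.

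**Lemma 6.** *There are $J\le\lceil A/(2g)\rceil$ and $G$ with $1\le|G|\le S/2$ for which the following holds. For all $\nu\in[1/(8B),1/4]$ and $0<\xi\le c\sigma/(H\log S)$, there are random rows $X^-$ and $X^+$ such that:*

*(i) Always, $\psi(X^-)\le\nu-\xi$ and $\nu+\xi\le\psi(X^+)\le\nu+3\xi$.*

*(ii) The value $\psi(X^\pm)$ is attained by giving all $J$ actions one row $\widetilde X^\pm$. Any two realizations satisfy $\mathrm{TV}(\widetilde X^+,\widetilde X^-)\le1/(2H)$.*

*(iii) The mixture laws of $N$ samples from $X^-$ and from $X^+$ are within TV distance $1/8$ whenever*
$$N\le N_0:=\frac{c\,\big(1/B+(k/g)\bar\theta\big)}{\xi^2\log^2S}.$$

Choose $d$ with $S/8<2^d\le S/4$, and place a complete binary tree of depth $d$ in $G^c$. The nominal transitions and rewards are as follows.

- At a state of $G$, every action has reward $1$ and stays put.
- At an internal node, $\lfloor A/2\rfloor$ actions lead to one child and the rest to the other. All have reward $1/2$.
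- Each leaf has $\lceil g/2\rceil$ arms, in distinct groups, with reward $1/2-\gamma/8$. These use at most $\lceil A/2\rceil$ actions.
- Every remaining state-action pair has reward $1/2$ and leads to the root.

For $s\in G$, put $\ell=\sigma/\|U_{\{s\}}-U_{G^c}\|_p\in[\sigma/2,\sigma]$. Moving mass $t$ from $s$ to $G^c$ requires $L_p$ norm at least $t\sigma/\ell$. So under the uniform policy the probability of leaving $G$ is at most $\ell$. The adversary can attain $\ell$ for all actions at once.

Define
$$h=\frac1{2(1-\gamma+\gamma\ell)},\qquad\nu=\frac1{8h},\qquad\eta=\frac{8\varepsilon}H,\qquad\xi=\frac{12d\eta}{\gamma h}.$$
Then $\max\{1/2,B/4\}\le h\le B$. The assumption on $\varepsilon$ ensures that $\eta\le1/4$ and that Lemma 6 applies.

### 10.2 Establishing the minimax lower bound

Let $\mathcal M^-$ be an instance in which the row of every arm is a realization of $X^-$. Obtain $\mathcal M^+$ by replacing the row of one arm $i$, at a leaf $x$, with a realization of $X^+$. Subscripts $\pm$ refer to these two instances.

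**Step 1: the optimal values.** A policy that avoids the arms always earns at least $1/2$, so $V_-^\star(x)\ge H/2$. We claim that
$$V_+^\star(x)\ge H/2+8\varepsilon.\tag{12}$$

Consider the policy that is uniform on arm $i$ at $x$, and uniform on all actions in $G$. At every other state, it is uniform on the reward-$1/2$ actions that take the next step of a fixed shortest route to $x$. There are at least $\lfloor A/2\rfloor$ such actions, and each route has length at most $2d$.

Let $\chi$ equal twice the route length on $G^c$, and $4d$ on $G$. Put
$$W=H/2+\eta(H-\chi)+(1-2\eta)h\mathbf 1_G .$$
Under any feasible kernel, let $R$ be the next-state law of this policy at $s$. Then
$$r+\gamma RW-W(s)=r-\tfrac12-\eta+\eta\big(\chi(s)-\gamma R\chi\big)+(1-2\eta)h\big(\gamma R(G)-\mathbf 1_G(s)\big).$$
This is nonnegative at every state:

- On $G$, we have $R(G)\ge1-\ell$, so it is at least $\frac12-\eta-\frac12(1-2\eta)=0$.
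- On $G^c\setminus\{x\}$, the chain leaves its route with probability at most $3\sigma$. Hence $R\chi\le\chi(s)-2+12\sigma d\le\chi(s)-1$, which suffices.
- At $x$, we have $R(G)\ge\nu+\xi$, so it is at least $\gamma h\xi/2-6d\eta=0$.

The robust value of the policy is therefore at least $W$, which proves (12).

**Step 2: no policy is $\varepsilon$-optimal for both instances.** In each instance, consider the feasible kernel that uses the rows $\widetilde X$ on the arms, leaves $G$ with probability $\ell$, and is nominal elsewhere. Under this kernel, the Bellman residual of $H/2+h\mathbf 1_G$ equals $\gamma h(\psi(X)-\nu)$ on an arm with row $X$. It vanishes on all other actions.

Fix a policy $\pi$. Let $T_\pm(s)\in[0,H]$ be its expected discounted number of plays of arm $i$ under these two kernels, starting from $s$. Summing the residuals gives
$$V_-^\pi(x)\le H/2-\gamma h\xi\,T_-(x),\qquad V_+^\pi(x)\le H/2+3\gamma h\xi\,T_+(x).$$
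The two kernels differ only on arm $i$. The resolvent identity and Lemma 6(ii) give
$$T_+-T_-=\gamma\,\langle\widetilde X^+-\widetilde X^-,T_-\rangle\,T_+\le T_+/2 .$$
If $\pi$ is $\varepsilon$-optimal for $\mathcal M^-$, then $\gamma h\xi\,T_-(x)\le\varepsilon$. Hence $V_+^\pi(x)\le H/2+6\varepsilon$. By (12), $\pi$ is not $\varepsilon$-optimal for $\mathcal M^+$.

**Step 3: coupling the two runs.** There are $M\ge Sg/16$ arms. Suppose that $n<MN_0/8$. Draw the rows of all arms independently from the law of $X^-$, and run the learner. By averaging and Markov's inequality, some arm $i$ receives more than $N_0$ queries with probability less than $1/8$.

In a second run, draw the row of arm $i$ from the law of $X^+$. Use the same rows and samples for all other actions, and the same internal randomness. By Lemma 6(iii), the first $\lfloor N_0\rfloor$ samples of arm $i$ can be coupled to agree with probability at least $7/8$.

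The two outputs then agree with probability greater than $3/4$. Each is $\varepsilon$-optimal for its own instance with probability at least $3/4$. So with positive probability one policy is $\varepsilon$-optimal for both, contradicting Step 2.

Thus $n\ge SgN_0/128$. Since $\xi\le C\varepsilon\log S/(BH)$ and $g=\min\{k,A\}$, the theorem follows. ∎

### 10.3 Proof of Lemma 6

In both constructions below, the nominal mass not assigned to $G$ is placed on one fixed state of $G^c$.

**A two-point construction for every $p$.** Put $J=\lceil(4\rho)^p\rceil$, with $J=1$ if $p=\infty$. Since $4\sigma\le1/2$, we have $J\le\lceil A/(2g)\rceil$. The budget per action, $\rho_J=\rho J^{-1/p}$, lies in $[\min\{\rho,1/8\},1/4]$.

Let $|G|$ be the largest integer at most $S/2$ with $\rho_J|G|^{1/q}\le1/4$. Define
$$\phi=\|U_G-U_{G^c}\|_p\in\big[|G|^{-1/q},\,2|G|^{-1/q}\big],\qquad\vartheta=\rho_J/\phi\le1/4.$$
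If $|G|=\lfloor S/2\rfloor$, then $\vartheta\ge\rho_JS^{1/q}/6$. Otherwise, maximality gives $\vartheta\ge1/16$. In either case $\vartheta\ge\bar\theta/48$.

Let $X^\pm$ spread mass $\nu+\vartheta\pm\xi$ uniformly on $G$. By Jensen's inequality, a zero-sum vector that removes mass $t$ from $G$ has $L_p$ norm at least $t\phi$. So the average removal over an arm is at most $\vartheta$. This is attained by $\widetilde X^\pm=X^\pm-\vartheta(U_G-U_{G^c})$.

Hence $\psi(X^\pm)=\nu\pm\xi$ and $\mathrm{TV}(\widetilde X^+,\widetilde X^-)=2\xi$, which gives (i) and (ii). The KL divergence between the two rows is at most $22\xi^2/(\nu+\vartheta)$. By Pinsker's inequality, the sample laws are within TV distance $1/8$ for $N\le c(1/B+\bar\theta)/\xi^2$. This proves the lemma for $p<\infty$.

**A moment-matching construction for $p=\infty$.** Let $j$ be the largest integer with $2j+1\le\min\{S/2,1/(4\sigma)\}$. Then $j\asymp k/g$ and $j\sigma\asymp\bar\theta$. The first construction suffices if $j\bar\theta\le1/B$ or if $j$ is below a universal constant. Assume that neither holds, and take $J=1$ and $|G|=2j+1$.

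We use the following result [Lepski et al., 1999; Cai and Low, 2011, Lemma 1, combined with Bernstein's theorem on approximating $|x|$]. For every $l\ge1$, there are random variables $Y^\pm\in[-1,1]$ whose first $l$ moments agree and for which
$$\Gamma:=\mathbb E|Y^+|-\mathbb E|Y^-|\ge c/l.$$
Take $l=\lceil\log_2(16j)\rceil$. Put $b=(\mathbb E|Y^+|+\mathbb E|Y^-|)/2$ and $t=4\xi/(j\Gamma)$. The assumption on $\xi$ gives $tj\le\min\{\sigma,\nu,1/(4H)\}$.

Split $G$ into $j$ pairs and one extra state. Draw independent copies $Y_1,\dots,Y_j$ of $Y^\pm$. The row $X^\pm$ gives masses $\sigma+tY_i$ and $\sigma-tY_i$ to pair $i$, and mass $\sigma+\nu-tjb$ to the extra state. The total mass of $G$ is at most $1/2$.

The adversary can remove at most $\min\{X^\pm(s),\sigma\}$ from each $s\in G$. It can remove all these amounts at once by spreading them uniformly on $G^c$. This defines $\widetilde X^\pm$, and
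$$\psi(X^\pm)=\nu+t\Big(\sum_i|Y_i|-jb\Big).$$
Any two such rows $\widetilde X$ are within TV distance $2tj$, which gives (ii).

The variable $\psi(X^\pm)$ has mean $\nu\pm2\xi$. Its standard deviation is at most $t\sqrt j\le C\xi\log j/\sqrt j\le\xi/10$. By Chebyshev's inequality, the bounds in (i) hold with probability at least $0.99$ under each prior.

To compare the sample laws, reveal which pair, or which unpaired state, each sample falls in. The law of this information does not depend on the $Y_i$. Pair $i$ receives $n_i\sim\mathrm{Bin}(N,2\sigma)$ samples. Encode their positions within the pair by signs $\epsilon_1,\dots,\epsilon_{n_i}$. Relative to fair signs, their density is
$$\mathbb E\prod_{u\le n_i}\big(1+(t/\sigma)Y^\pm\epsilon_u\big).$$
Expand the product. The terms of degree at most $l$ agree under the two priors. By orthogonality, the squared TV distance for this pair is at most $\sum_{u>l}\binom{n_i}u(t/\sigma)^{2u}$.

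The pairs are conditionally independent, and $\mathbb E\binom{n_i}u\le(2\sigma N)^u$. For $N\le\sigma/(8t^2)$, the total TV distance is therefore at most
$$j\Big(\sum_{u>l}4^{-u}\Big)^{1/2}\le j2^{-l}\le\frac1{16}.$$
Now condition each prior on the event in (i). This adds at most $0.02$ to the distance, which remains below $1/8$. Finally,
$$\frac{\sigma}{8t^2}=\frac{\sigma j^2\Gamma^2}{128\,\xi^2}\ge\frac{c\,j\bar\theta}{\xi^2\log^2S},$$
which proves (iii) because $j\bar\theta>1/B$. ∎
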